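# Limits of Preconditioner Reuse for the Inverse-Free Krylov Subspace Method with Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $f$ positive definite preconditioners can serve the inverse-free Krylov subspace method when $k$ eigenvalues are computed with deflation by restriction. The pencil has simple eigenvalues and order $n\ge 2k$. We determine exactly which bounds on the condition numbers of the deflated operators one preconditioner can meet simultaneously. For equally spaced eigenvalues and integer $q=k/f$, the best geometric mean of these condition numbers is asymptotic to $q/(e\log q)$. We then treat the true worst-case local convergence factors. For comparable eigenvalue gaps, a fixed number $m$ of inner iterations, and preconditioners used on consecutive eigenvalues, their distances from one have geometric mean $O(q^{-1}\log^m q)$. Finally, for sufficiently large $n$, one preconditioner can make at most $m$ of the $k$ factors vanish, and this number is attained.

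*2020 Mathematics Subject Classification.* Primary: 65F15; Secondary: 65F08.

*Key words and phrases.* Generalized eigenvalue problem, deflation, preconditioning, lower bound.

## 1. Introduction

Let $A$ and $B$ be real symmetric matrices of order $n$, with $B$ positive definite. We consider the computation of the $k$ smallest eigenvalues of
$$Ax=\lambda Bx. \tag{1}$$
The inverse-free Krylov subspace method of Golub and Ye [6] finds the smallest one by repeated Rayleigh–Ritz projections, each onto a subspace built by $m$ inner iterations. Further eigenvalues are found in successive *stages*, using either Wielandt deflation [12] or deflation by restriction.

Liang and Ye [11] analyzed deflation by restriction. They showed that at stage $j$ the eigenvalue error is asymptotically multiplied by at most $\epsilon_{m,j}^2$ per outer step. Here $\epsilon_{m,j}$ is the value of a polynomial minimax problem on the spectrum of a deflated operator, and it has a Chebyshev bound in terms of the condition number $\kappa_j$ of that operator. They also showed that an ideal preconditioner makes the factor vanish. That preconditioner depends on the stage, and their preconditioned experiment computes a new factorization for every eigenvalue.

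Factorizations are expensive, so one would like the same acceleration from far fewer of them. The analyses known to us do not decide whether this is possible. Neymeyr [14] gives sharp bounds for preconditioned steepest descent with a preconditioner of given quality. Cai, Bai, Pask and Sukumar [4] bound the rate of its deflated version in terms of $\kappa_j$, and obtain superlinear convergence by updating a shift. A block version is analyzed in [16], and momentum variants of the inverse-free method are studied in [2]. We know of no earlier result that optimizes over all preconditioners shared by several stages.

In this paper we show that reuse has a cost, even for a preconditioner designed with full knowledge of the eigenvectors. We assume that $\lambda_1<\dots<\lambda_n$ and $n\ge2k$, that arithmetic and deflation are exact, and that each stage uses one symmetric positive definite preconditioner. Let $f$ be the number of preconditioners, and put
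$$q=\frac kf,\qquad \delta_i=\lambda_{i+1}-\lambda_i,\qquad \Omega=\frac{\max_{i<2k}\delta_i}{\min_{i<2k}\delta_i}.$$
There are three main results.

First, Theorem 3.1 characterizes, for every such pencil, the bounds on the $\kappa_j$ that one preconditioner can meet. It implies that, for $q\ge3$ and any assignment of stages to preconditioners,
$$(\kappa_1\cdots\kappa_k)^{1/k}\ \ge\ \frac{q}{e\log(2q\Omega^{3/2})}. \tag{2}$$
For equally spaced eigenvalues this is asymptotically sharp, including the constant $e$.

Second, we bound the true factors. This needs a different argument, because a Krylov method can exploit clusters and outliers. If each preconditioner serves a block of consecutive stages, Theorem 3.4 gives
$$\Big(\prod_{j=1}^k(1-\epsilon_{m,j})\Big)^{1/k}\le\frac{e\Omega}{q}\Big[28\,\Omega\Big(1+\frac{\log q}{m}\Big)\Big]^m. \tag{3}$$
For fixed $m$ and $\Omega$, the slowdown is therefore nearly proportional to the number of eigenvalues per preconditioner. Theorem 3.6 is a version for arbitrary assignments. It depends only polylogarithmically on $\Omega$, at the price of a similar dependence on the $\kappa_j$.

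Third, if $n\ge2m(m+1)(k+1)$, one preconditioner gives $\epsilon_{m,j}=0$ for at most $m$ of the first $k$ stages (Theorem 3.7). The number $m$ is attained by pencils of arbitrarily large order.

Section 2 recalls the method and verifies that $\epsilon_{m,j}^2$ is its actual worst-case local factor. Section 3 proves the bounds, Section 4 constructs examples, and Section 5 states what remains open. Logarithms are natural, $\|\cdot\|$ is the 2-norm, and inequalities between symmetric matrices refer to the semidefinite order.

## 2. Inverse-free Preconditioned Krylov Subspace Method with Deflation

Choose $V=[v_1,\dots,v_n]$ with $V^TBV=I$ and $V^TAV=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put $P_j=I-\sum_{i<j}v_iv_i^TB$ and $\rho(x)=x^TAx/x^TBx$. In [11], preconditioning means applying the method to $(L^{-1}AL^{-T},L^{-1}BL^{-T})$. In the original variables, with $T=(LL^T)^{-1}$, this is the following iteration.

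> **Algorithm 2.1** (stage $j$ with preconditioner $T$)
>
> 1. **Input:** $m\ge1$ and $x_0=P_jx_0\ne0$.
> 2. **For** $\nu=0,1,2,\dots$:
>    - set $\rho_\nu=\rho(x_\nu)$ and $H=P_jT(A-\rho_\nu B)$;
>    - let $x_{\nu+1}$ minimize $\rho$ on $\operatorname{span}\{x_\nu,Hx_\nu,\dots,H^mx_\nu\}$.

The matrix $G=V^TBTBV$ ranges over all positive definite matrices as $T$ does. Let $G_j$ and $\Lambda_j$ be the principal submatrices of $G$ and $\Lambda$ with indices $j+1,\dots,n$. For $t\le\lambda_j$ define
$$M_j(t)=(\Lambda_j-tI)^{1/2}G_j(\Lambda_j-tI)^{1/2}.$$
This matrix has the same eigenvalues as
$$G_j^{1/2}(\Lambda_j-tI)G_j^{1/2}. \tag{4}$$
Let $\Sigma_j$ be the set of eigenvalues of $M_j(\lambda_j)$. Since
$$P_j^T(A-\lambda_jB)P_j=BV\operatorname{diag}(0,\Lambda_j-\lambda_jI)V^TB,$$
the set $\Sigma_j$ is the nonzero spectrum of $L^{-1}P_j^T(A-\lambda_jB)P_jL^{-T}$; compare [4, Lemma 3.2]. Define
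$$\kappa_j=\frac{\max\Sigma_j}{\min\Sigma_j},\qquad \epsilon_{m,j}=\min_{\deg p\le m,\ p(0)=1}\ \max_{s\in\Sigma_j}|p(s)|<1.$$
Thus $1/\kappa_j$ is the limiting value of the separation $\psi$ in [11].

**Theorem 2.1** ([11, Theorem 3.4 and Remark 1]). *If $\lambda_j<\rho_0<\lambda_{j+1}$, then $\rho_\nu\to\lambda_j$ and $\rho_{\nu+1}-\lambda_j\le(\epsilon_{m,j}^2+o(1))(\rho_\nu-\lambda_j)$. Moreover, if $\kappa_j>1$ and $\mathrm{Ch}_m$ is the Chebyshev polynomial of degree $m$, then*
$$\epsilon_{m,j}\le 1\Big/\mathrm{Ch}_m\Big(\frac{\kappa_j+1}{\kappa_j-1}\Big). \tag{5}$$

The factor $\epsilon_{m,j}^2$ can persist for arbitrarily many steps. We verify this by adapting a classical argument for linear systems [5, 7]. For $0<s_0<\dots<s_m$, Lagrange interpolation gives
$$p(0)=\sum_{a=0}^m\ell_a\,p(s_a)\quad(\deg p\le m),\qquad \ell_a=\prod_{b\ne a}\frac{s_b}{s_b-s_a}, \tag{6}$$
and the $\ell_a$ alternate in sign.

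**Lemma 2.2.** *If $\epsilon_{m,j}>0$, there is a nonzero $z\in\operatorname{span}\{v_{j+1},\dots,v_n\}$ such that, for $x_0=v_j+\tau z$ and every fixed $\nu$,*
$$\lim_{\tau\to0}\frac{\rho_\nu-\lambda_j}{\rho_0-\lambda_j}=\epsilon_{m,j}^{2\nu}.$$

*Proof.* Shift so that $\lambda_j=0$, and write $D=\Lambda_j$ and $M=M_j(0)$. In the basis $v_j,\dots,v_n$ we have $H=G_{j-1}(\Lambda_{j-1}-\rho I)$. Consider an iterate $x=(1,\tau u(\tau))$ with $u(\tau)\to u$, where $w=D^{1/2}u$ has nonzero components in $m+1$ eigenspaces of $M$. Then $\rho(x)=\tau^2(\|w\|^2+o(1))$.

For $1\le r\le m$, the vector $\tau^{-1}H^rx$ has a limit whose last $n-j$ coordinates are $(G_jD)^ru$. These limits and $\lim x$ are linearly independent. The next iterate has Rayleigh quotient $O(\tau^2)$, so it can be scaled to $(1,\tau u'(\tau))$ with $u'(\tau)$ bounded. By the independence, every limit point of $u'(\tau)$ lies in
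$$u+\operatorname{span}\{(G_jD)^ru:1\le r\le m\}.$$
Conversely, each point of this affine space arises as such a limit from trial vectors in the Krylov subspace. Hence $D^{1/2}u'(\tau)$ tends to the shortest vector $p(M)w$ with $\deg p\le m$ and $p(0)=1$.

By the alternation theorem, the minimax polynomial $p_*$ takes the values $\pm\epsilon_{m,j}$ alternately at some points $s_0<\dots<s_m$ of $\Sigma_j$. Let $w$ be a combination of corresponding unit eigenvectors with squared coefficients $|\ell_a|$. By (6), for $1\le r\le m$,
$$w^Tp_*(M)M^rw=\pm\epsilon_{m,j}\sum_a\ell_as_a^r=0.$$
So $p_*(M)w$ is the shortest vector. Its squared coefficients are $\epsilon_{m,j}^2|\ell_a|$, and the argument repeats at the next step. □

## 3. Analysis of Shared Preconditioners

We begin with the condition numbers. For $i<j<n$ define the cross ratio
$$\chi(i,j)=\frac{(\lambda_{j+1}-\lambda_i)(\lambda_n-\lambda_j)}{(\lambda_{j+1}-\lambda_j)(\lambda_n-\lambda_i)}.$$
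We reduce the choice of $T$ to a diagonal scaling problem. Product conditions for such problems are classical [15].

**Theorem 3.1.** *Let $J\subset\{1,\dots,n-1\}$, and let $K_j\ge1$ for $j\in J$. There is a preconditioner with $\kappa_j\le K_j$ for all $j\in J$ if and only if*
$$K_{j_0}K_{j_1}\cdots K_{j_r}\ \ge\ \chi(j_0,j_1)\chi(j_1,j_2)\cdots\chi(j_{r-1},j_r) \tag{7}$$
*for every chain $j_0<\dots<j_r$ in $J$. In that case $G$ can be taken diagonal.*

*Proof.* For $p>j$ put $d_j(p)=(\lambda_p-\lambda_j)/(\lambda_n-\lambda_j)$. If $i<j$, then $d_i(p)/d_j(p)$ decreases from $\chi(i,j)$ at $p=j+1$ to $1$ at $p=n$.

Suppose that $\kappa_j\le K_j$ on $J$. Scale $T$ so that $G_{nn}=1$, and put $a_j=\min\Sigma_j/(\lambda_n-\lambda_j)$. The diagonal entries of $M_j(\lambda_j)$ lie between its extreme eigenvalues, so
$$a_j\le G_{pp}\,d_j(p)\le K_ja_j\qquad(j\in J,\ p>j). \tag{8}$$
Taking $p=n$ and $p=j+1$ gives
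$$a_j\le1\le K_ja_j,\qquad \chi(i,j)\,a_j\le K_ia_i\quad(i<j\text{ in }J). \tag{9}$$
Multiply the last inequality along a chain and use $a_{j_0}\le1\le K_{j_r}a_{j_r}$. This yields (7).

Conversely, assume (7), and define recursively
$$a_j=\min\Big\{1,\ \min_{i\in J,\ i<j}\frac{K_ia_i}{\chi(i,j)}\Big\}.$$
Unwinding the recursion shows that $K_ja_j$ is the ratio of the two sides of (7) for some chain ending at $j$, possibly with $r=0$. Hence (9) holds.

For $i,j\in J$ and $p>\max(i,j)$ we now have
$$a_j/d_j(p)\le K_ia_i/d_i(p).$$
If $j\le i$, this follows from $a_j\le1\le K_ia_i$ and $d_i(p)\le d_j(p)$. If $i<j$, it follows from $d_i(p)/d_j(p)\le\chi(i,j)$ and (9).

Take $G$ diagonal with $G_{pp}=\max_{j\in J,\,j<p}a_j/d_j(p)$, or $G_{pp}=1$ if there is no such $j$. Then (8) holds. Since $M_j(\lambda_j)$ is diagonal, $\kappa_j\le K_j$. □

**Corollary 3.2.** *Let the stages $1,\dots,k$ be assigned in any way to $f$ preconditioners, where $n\ge 2k$ and $q=k/f\ge3$. Then (2) holds.*

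*Proof.* Since $n\ge2k$,
$$\frac{\lambda_n-\lambda_k}{\lambda_n-\lambda_1}\ge\frac1{2\Omega}. \tag{10}$$
Let $j_1<\dots<j_c$ be the stages of one preconditioner, put $\gamma_t=\delta_{j_t}$, and let $1\le h<c$. Split these stages into $h$ chains according to $t\bmod h$, and apply (7) with $K_j=\kappa_j$.

In each chain the factors containing $\lambda_n$ telescope, and by (10) their product is at least $1/(2\Omega)$. Also,
$$\lambda_{j_t+1}-\lambda_{j_{t-h}}\ge\gamma_{t-h}+\dots+\gamma_t\ge(h+1)(\gamma_{t-h}\cdots\gamma_t)^{1/(h+1)}.$$
Therefore
$$\prod_{t=1}^c\kappa_{j_t}\ge(2\Omega)^{-h}(h+1)^{c-h}\prod_{l=0}^h\Big(\prod_{t=h+1}^c\frac{\gamma_{t-l}}{\gamma_t}\Big)^{1/(h+1)}.$$
After cancellation, the inner product consists of at most $l$ ratios of gaps, so it is at least $\Omega^{-l}$. Thus
$$\prod_{t=1}^c\kappa_{j_t}\ge(h+1)^c\big(2(h+1)\Omega^{3/2}\big)^{-h}.$$
This also holds for $h=0$ and for $h\ge c$, when the right side is at most $1$. Multiplying over all preconditioners gives
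$$(\kappa_1\cdots\kappa_k)^{1/k}\ge(h+1)\big(2(h+1)\Omega^{3/2}\big)^{-h/q}.$$
Put $\mathcal L=\log(2q\Omega^{3/2})>3/2$ and $h=\lfloor q/\mathcal L\rfloor$. Then $q/\mathcal L\le h+1\le q$, so the right side is at least $q/(e\mathcal L)$. □

**Remark 1.** Suppose that Wielandt deflation is used instead, with the converged eigenvalues moved anywhere above $\lambda_j$. The positive definite matrix governing stage $j$ then has $M_j(\lambda_j)$ as a principal submatrix, so its condition number is at least $\kappa_j$. Hence the necessity of (7) and the bound (2) also hold for that scheme.

Since $\epsilon_{1,j}=(\kappa_j-1)/(\kappa_j+1)$, Theorem 3.1 settles the case $m=1$. For larger $m$, the bound (5) can be very pessimistic, as Example 2 will show. We next describe the spectra that permit fast convergence.

**Lemma 3.3.** *Let $\epsilon_{m,j}\le1-\eta$ with $0<\eta\le1$, and let $s_0=\min\Sigma_j$. Then $\Sigma_j$ is covered by $[s_0,5s_0/\eta)$ and at most $m-1$ intervals $[s,4s)$ with $s\in\Sigma_j$.*

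*Proof.* Put $R=5/\eta\ge5$. If the claim fails, a greedy choice gives $s_1,\dots,s_m\in\Sigma_j$ with $s_1\ge Rs_0$ and $s_{a+1}\ge4s_a$. In (6),
$$\ell_0\le\Big(1-\frac4{3R}\Big)^{-1}\le1+\frac2R.$$
For $a\ge1$, consider the factors of $|\ell_a|$. The one with $b=0$ is at most $\frac54\,4^{1-a}/R$. Those with $0<b<a$ are less than $1$, and those with $b>a$ have product at most $3/2$. Hence $\sum_a|\ell_a|\le1+9/(2R)<1+\eta$. Applying (6) to the minimax polynomial gives $1\le(1-\eta)(1+\eta)$, a contradiction. □

So fast convergence requires $\Sigma_j$ to occupy little room on a logarithmic scale. We show that it cannot do so on average. As the shift advances, a determinant identity forces the eigenvalues of $M_j(t)$ to move a large total distance, while interlacing limits how many can cross any one level. The counting functions used to express this are finite-dimensional instances of Krein's spectral shift function [3].

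**Theorem 3.4.** *Let $n\ge2k$, and divide the stages $1,\dots,k$ into $f$ blocks of consecutive stages, each served by one preconditioner. Then (3) holds for every $m\ge1$.*

*Proof.* Scale $A$ so that $1\le\delta_i\le\Omega$ for $i<2k$, and put $\lambda_0=\lambda_1-1$. Define
$$y=1+\frac{2\log q}{m},\qquad X=1+\Omega y,\qquad \mathcal E_j=\bigcup_{s\in\Sigma_j}[\log s,\log(Xs)).$$
By Lemma 3.3, the length of $\mathcal E_j$ satisfies
$$|\mathcal E_j|\le-\log(1-\epsilon_{m,j})+m\log(5X). \tag{11}$$

Consider one block $\alpha,\dots,\beta$, of size $c$. Let $N_j(t,u)$ be the number of eigenvalues of $M_j(t)$ greater than $e^u$, counted with multiplicity. By (4), it is nonincreasing in $t$. Define the nonnegative functions
$$\xi_j(u)=N_j(\lambda_{j-1},u)-N_j(\lambda_j,u),\qquad \zeta(u)=N_\beta(\lambda_{\alpha-1},u)-N_\beta(\lambda_\beta,u).$$
For $t\le t'\le\lambda_j$,
$$\int_{\mathbb R}\big(N_j(t,u)-N_j(t',u)\big)\,du=\log\frac{\det M_j(t)}{\det M_j(t')}=\sum_{i>j}\log\frac{\lambda_i-t}{\lambda_i-t'}.$$
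The preconditioner does not appear on the right. When we sum over the block and subtract $\zeta$, the terms with $i>\beta$ cancel. We obtain
$$\int_{\mathbb R}\Big(\sum_{j=\alpha}^\beta\xi_j-\zeta\Big)du=\sum_{i=\alpha}^\beta\log\frac{\lambda_i-\lambda_{\alpha-1}}{\lambda_i-\lambda_{i-1}}\ge\log\frac{c!}{\Omega^c}\ge c\log\frac{c}{e\Omega}. \tag{12}$$

We now bound the integrand at a fixed $u$. Since $M_{j+1}(t)$ is a principal submatrix of $M_j(t)$, interlacing gives $0\le N_j(t,u)-N_{j+1}(t,u)\le1$. Consequently, for $\alpha\le a\le b\le\beta$,
$$\begin{aligned}\sum_{j=a}^b\xi_j(u)&\le N_a(\lambda_{a-1},u)-N_b(\lambda_b,u)\\&\le b-a+N_b(\lambda_{a-1},u)-N_b(\lambda_b,u).\end{aligned} \tag{13}$$

Suppose that $u\notin\mathcal E_b$. Then $XM_b(\lambda_b)$ has exactly $N_b(\lambda_b,u)$ eigenvalues greater than $e^u$. Let $d$ be the number of positive entries of the diagonal matrix
$$(\Lambda_b-\lambda_{a-1}I)-X(\Lambda_b-\lambda_bI).$$
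By (4) and the minimax principle, $N_b(\lambda_{a-1},u)\le N_b(\lambda_b,u)+d$.

A positive entry with index $i$ requires
$$\lambda_i-\lambda_b<\frac{\lambda_b-\lambda_{a-1}}{\Omega y}\le\frac{b-a+1}{y}\le k.$$
Since $\lambda_i-\lambda_b\ge\min(i-b,k)$, this forces $i-b<(b-a+1)/y$. So $d=0$ if $a=b$, and $d\le2(b-a)/y$ otherwise. Thus
$$\sum_{j=a}^b\xi_j(u)\le(1+2/y)(b-a)\qquad\text{if }u\notin\mathcal E_b. \tag{14}$$

Cut the block after every stage $b$ with $u\notin\mathcal E_b$. A piece $a,\dots,b$ ending at such a stage satisfies (14), and exactly $b-a$ of its stages have $u\in\mathcal E_j$. There may remain a last piece $a,\dots,\beta$ in which every stage has $u\in\mathcal E_j$. By (13), it contributes at most $\beta-a+\zeta(u)$. Hence
$$\sum_{j=\alpha}^\beta\xi_j(u)-\zeta(u)\le(1+2/y)\,\#\{j:\alpha\le j\le\beta,\ u\in\mathcal E_j\}.$$

Integrate this inequality, use (12), and sum over the blocks. With $W=k^{-1}\sum_{j\le k}|\mathcal E_j|$, the convexity of $c\log c$ gives
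$$\log\frac q{e\Omega}\le(1+2/y)W.$$
If $W\le\log q$, then $2W/y\le m$, and so $W\ge\log(q/(e\Omega))-m$. This conclusion is immediate if $W>\log q$. Combining it with (11),
$$\Big(\prod_{j=1}^k(1-\epsilon_{m,j})\Big)^{1/k}\le\frac{e\Omega}{q}(5eX)^m.$$
Finally, $X\le2\Omega(1+m^{-1}\log q)$ and $10e<28$. □

**Remark 2.** When $\epsilon_{m,j}$ is close to one, the number of outer steps per digit at the worst-case local rate is proportional to $(1-\epsilon_{m,j})^{-1}$. Under the hypotheses of Theorem 3.4, the arithmetic–geometric mean inequality gives
$$\sum_{j=1}^k\frac1{1-\epsilon_{m,j}}\ge c(m,\Omega)\,\frac{k^2}{f\,(1+\log q)^m},\qquad c(m,\Omega)>0.$$
Also, for fixed $\Omega$ and large $q$, (3) shows that $\epsilon_{m,j}\le1/2$ at every stage requires $m\ge c(\Omega)\log q$.

For irregularly spaced eigenvalues, $\Omega$ may be a power of $k$, and then (3) gives little information. We treat this case by comparing two stages directly. Put $D_j=\Lambda_j-\lambda_jI$. Let $\Pi_j(a)$ be the spectral projector of $M_j(\lambda_j)$ for $[a,\infty)$, and define
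$$\omega_j(a)=\|D_j^{-1/2}\Pi_j(a)D_j^{-1/2}\|.$$

**Lemma 3.5.** *Let the stages $i<j$ share a preconditioner. Put $h=\lambda_j-\lambda_i$, and let $0<a\le b$. If $\omega_i(b)\le1/(4h)$, then $\omega_j(a)\le4b/(ah)$.*

*Proof.* For $l=i,j$ put
$$Y_l=(D_l+3bG_l^{-1})^{-1}=D_l^{-1/2}M_l(\lambda_l)\big(M_l(\lambda_l)+3bI\big)^{-1}D_l^{-1/2}.$$
The function $s/(s+3b)$ is at most $1/4$ for $0<s<b$, and at most $1$ for $s\ge b$. Therefore $Y_i\le\frac14(D_i^{-1}+h^{-1}I)$. Inverting gives
$$3bG_i^{-1}\ge\phi(D_i),\qquad \phi(d)=\frac{4dh}{d+h}-d.$$
The first $j-i$ diagonal entries of $D_i$ lie in $(0,h]$, where $\phi>0$. The remaining ones form $D_j+hI$. The Schur complement formula
$$z^TG_j^{-1}z=\min_x\begin{pmatrix}x\\z\end{pmatrix}^TG_i^{-1}\begin{pmatrix}x\\z\end{pmatrix}$$
now gives $3bG_j^{-1}\ge\phi(D_j+hI)$.

As $4dh/(d+h)\ge2h$ for $d\ge h$, we conclude that $Y_j^{-1}\ge hI$. The lemma follows because $(4b/a)\,s/(s+3b)\ge1$ for $s\ge a$. □

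**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $n\ge2k$, $m\ge1$, $0<\eta\le1$ and $\Gamma\ge1$. For any one preconditioner,*
$$\#\{j\le k:\ \epsilon_{m,j}\le1-\eta,\ \kappa_j\le\Gamma\}\le\eta^{-1}\big(C\log(2k\Omega\Gamma)\big)^{2m}.$$

*Proof.* Call the counted stages good, and put $\mathcal L=\log(2k\Omega\Gamma)$. Below, $C$ denotes absolute constants that may increase from line to line.

The number $G_{nn}(\lambda_n-\lambda_j)$ lies between $\min\Sigma_j$ and $\max\Sigma_j$. By (10), the spectra of all good stages therefore lie in one interval with endpoint ratio at most $2\Omega\Gamma^2$. Round the left endpoints in Lemma 3.3 down to powers of two. Each good $\Sigma_j$ is then contained in one of at most $(C\mathcal L)^m$ sets $\mathcal F$. Each $\mathcal F$ is a union of one half-open interval with endpoint ratio $10/\eta$ and at most $m-1$ with ratio $8$.

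Classify the good stages by $\mathcal F$ and by the power of two $\delta$ for which $\delta\le\delta_j<2\delta$. There are at most $(C\mathcal L)^{m+1}$ classes. Fix a nonempty class $S$. Let $[a_l,b_l)$, $1\le l\le r\le m$, be the components of its set $\mathcal F$, listed from right to left. The ratios $R_l=b_l/a_l$ satisfy $\prod_lR_l\le10^m/\eta$.

We claim that $S$ contains no chain $j_0<\dots<j_r$ whose increments $h_l=\lambda_{j_l}-\lambda_{j_{l-1}}$ satisfy
$$h_{l+1}\le\frac{h_l}{16R_l}\quad(1\le l<r),\qquad h_r\ge8R_r\delta. \tag{15}$$
Suppose it did. We have $\omega_{j_0}(b_1)=0$. If $\omega_{j_{l-1}}(b_l)\le1/(4h_l)$, then Lemma 3.5 gives $\omega_{j_l}(a_l)\le4R_l/h_l$. For $l<r$, the set $\Sigma_{j_l}$ misses $[b_{l+1},a_l)$, so
$$\omega_{j_l}(b_{l+1})=\omega_{j_l}(a_l)\le\frac1{4h_{l+1}}.$$
By induction, $\omega_{j_r}(a_r)\le4R_r/h_r\le1/(2\delta)$. But $\Pi_{j_r}(a_r)=I$, so $\omega_{j_r}(a_r)=1/\delta_{j_r}>1/(2\delta)$. This proves the claim.

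The distances between the $\lambda_j$, $j\in S$, lie in $[\delta,2k\Omega\delta]$. Put $S_0=S$. For $l=1,\dots,r-1$, let $j_{l-1}=\min S_{l-1}$, and cover this range of distances by at most $CR_l\mathcal L$ intervals $[x,x+x/(16R_l)]$. Group the other elements $j\in S_{l-1}$ by an interval containing $\lambda_j-\lambda_{j_{l-1}}$, and let $S_l$ be a largest group. Then $|S_{l-1}|\le CR_l\mathcal L\,|S_l|$. Stop early if a set has only one element.

If the process does not stop early, take $j_{r-1}=\min S_{r-1}$ and $j_r=\max S_{r-1}$. The first conditions in (15) hold by construction, so the last one fails. Since $h_r\ge(|S_{r-1}|-1)\delta$, we get $|S_{r-1}|\le9R_r$. In either case $|S|\le C^m\mathcal L^{m-1}/\eta$. Multiplying by the number of classes completes the proof. □

Our last bound concerns the ideal case $\epsilon_{m,j}=0$. It needs no assumption on the sizes of the gaps. The proof counts the zeros of a discriminant, in the spirit of Motzkin and Taussky [13].

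**Theorem 3.7.** *Let the eigenvalues of $(A,B)$ be simple, and let $n\ge2m(m+1)(k+1)$. For any one preconditioner, $\epsilon_{m,j}=0$ holds for at most $m$ stages $j\le k$. Consequently, making all $k$ factors vanish requires $fm\ge k$.*

*Proof.* Let $s_1(t)\le\dots\le s_{n-k}(t)$ be the roots in $s$ of
$$\varphi(s,t)=\det\big(sI-G_k^{1/2}(\Lambda_k-tI)G_k^{1/2}\big).$$
They are Lipschitz functions of $t\in\mathbb R$. The discriminant $\Delta(t)=\prod_{a<b}(s_a(t)-s_b(t))^2$ is a polynomial, and its degree is therefore at most $(n-k)(n-k-1)<n^2$.

We first show that $\Delta\not\equiv0$. Otherwise, Gauss's lemma gives a nonconstant polynomial $\psi(s,t)$ whose square divides $\varphi$. The polynomial
$$\varphi(0,t)=\det G_k\prod_{i>k}(t-\lambda_i)$$
has degree equal to the total degree of $\varphi$. So no factor of $\varphi$ loses degree on setting $s=0$. Hence $\psi(0,t)$ is nonconstant and $\varphi(0,t)$ has a multiple root, which is impossible.

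Now let $j\le k$ and $\epsilon_{m,j}=0$, so that $|\Sigma_j|\le m$. The matrix $M_k(\lambda_j)$ arises from $M_j(\lambda_j)$ by deleting $k-j$ rows and columns. This lowers each multiplicity by at most $k-j$. Thus the points of $\Sigma_j$ have multiplicities $\mu_a\ge0$ in $M_k(\lambda_j)$ with
$$\mu:=\sum_a\mu_a\ge n-j-m(k-j)\ge n-mk.$$
By the Lipschitz property, $\Delta$ vanishes at $\lambda_j$ to order at least
$$\sum_a\mu_a(\mu_a-1)\ge\frac{\mu(\mu-m)}m\ge\frac{(n-m(k+1))^2}{m}\ge\frac{n^2}{m+1}.$$
As $\deg\Delta<n^2$, this can happen for at most $m$ values of $j$. □

## 4. Examples

We give three exact constructions that show how close the bounds are to optimal. In each it is enough to specify $\Lambda$ and $G$, since one may take $A=\Lambda$, $B=I$ and $T=G$.

**Example 1.** *The bound (2) is asymptotically sharp.* Let $\lambda_i=i$, so that $\Omega=1$, and use $f$ blocks of $q$ consecutive stages. Here $\chi(i,j)\le j-i+1$. By the arithmetic–geometric mean inequality, a chain with $r\ge1$ links inside a block has $\prod\chi\le(1+q/r)^r$. Theorem 3.1 therefore provides a preconditioner for each block with
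$$\kappa_j\le\max_{1\le r\le q}x_r^{\,r/(r+1)},\qquad x_r=1+q/r.$$

Let $q\to\infty$. The terms with $r\le\sqrt{\log q}$ are at most $(2q)^{1-1/(r+1)}=o(q/\log q)$. Those with $r\ge\log^2q$ are at most $x_r=o(q/\log q)$. For the remaining $r$, the inequality $e^{-z}\le1/(ez)$ gives, uniformly,
$$x_r^{\,r/(r+1)}\le\frac{(r+1)x_r}{e\log x_r}=(1+o(1))\frac{q}{e\log q}.$$
This matches (2). It also gives
$$1-\epsilon_{m,j}\ge\frac2{\kappa_j+1}\ge(2e-o(1))\frac{\log q}{q}.$$
So (3) has the exact order for $m=1$, and the exact power of $q$ for every fixed $m$.

**Example 2.** *One preconditioner can do much better than (5) predicts.* Let $\lambda_i=i$ and $f=1$. By (2), the Chebyshev bound certifies $\epsilon_{m,j}\le1/3$ at all $k$ stages only if $m$ is at least of order $\sqrt{k/\log k}$. We show that $m=2\lceil k^{1/3}\rceil$ suffices for the true factors.

Fix an integer $d\ge1$. For $1\le c\le d$, let $z_c$ have entry $R^{n+1-i}$ at each index $i\equiv c\pmod d$, and zeros elsewhere. Put
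$$G=\Lambda^{-1}+\sum_{c=1}^dz_cz_c^T.$$
Then $M_j(j)$ is a direct sum, over the residue classes, of matrices $\operatorname{diag}(1-j/i)+ww^T$. Each has at most one eigenvalue greater than $1$.

As $R\to\infty$, we have $\|w\|\to\infty$, and $w/\|w\|$ tends to the first coordinate vector of its class. A unit eigenvector $x$ with eigenvalue at most $1$ satisfies $|w^Tx|\le1$, so its first coordinate tends to zero. Every other index of the class has $i>j+d$, and hence $1-j/i>d/(k+d)$ for $j\le k$.

For sufficiently large $R$ and every $j\le k$, the set $\Sigma_j$ thus consists of points in $[d/(k+d),1]$ and at most $d$ points $\sigma>1$. Take the Chebyshev polynomial of degree $d$ for this interval, normalized at $0$, and multiply it by the factors $1-s/\sigma$. This gives
$$\epsilon_{2d,j}\le\frac1{\mathrm{Ch}_d(1+2d/k)}\le\frac1{1+2d^3/k}.$$
Now choose $d=\lceil k^{1/3}\rceil$. This preconditioner is extremely ill conditioned, and we do not propose it for computation.

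**Example 3.** *The number $m$ in Theorem 3.7 is attained.* We construct pencils of arbitrarily large order, with simple eigenvalues, for which one preconditioner gives $\epsilon_{m,1}=\dots=\epsilon_{m,m}=0$. The matrix $G$ will be block diagonal up to a permutation. Its leading block belongs to the eigenvalues $\lambda_j=j$, $1\le j\le m$.

We use the theorem of Helton and Vinnikov [8] in the form given in [10]:

> Let $\varphi(s,y,t)$ be a real homogeneous polynomial of degree $m$ with $\varphi(1,0,0)=1$. If its roots in $s$ are real for all real $y,t$, then $\varphi=\det(sI-yE+tF)$ for some real symmetric $m\times m$ matrices $E,F$.

We first construct the trailing blocks. Let $F=\operatorname{diag}(4,4^2,\dots,4^m)$ and $E=3mF+\theta Z$, where $Z$ has ones next to the diagonal and zeros elsewhere. Denote the eigenvalues of $E-jF$ by $s_1(j)<\dots<s_m(j)$. Fix $\theta>0$ so small that the eigenvalues of the pencil $(E,F)$ exceed $2m$ and
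$$s_{a+1}(j)>2s_a(j)\qquad(1\le a<m,\ 1\le j\le m).$$
The pencil $(E,F)$ has simple eigenvalues, because $F^{-1/2}EF^{-1/2}$ is unreduced tridiagonal. For $(y,t)\ne0$, the matrix $yE-tF$ also has simple eigenvalues: it is either unreduced tridiagonal or a nonzero multiple of $F$.

By homogeneity and compactness of the unit circle, for small real $\tau$ the polynomial
$$\varphi_\tau(s,y,t)=\det(sI-yE+tF)+\tau\prod_{j=1}^m(t-jy)$$
has only real roots in $s$ for all real $y,t$. It therefore equals $\det(sI-yE_\tau+tF_\tau)$ with $E_\tau,F_\tau$ symmetric.

For small $\tau$, continuity of roots shows that $F_\tau$ is positive definite and that $(E_\tau,F_\tau)$ has $m$ simple eigenvalues greater than $2m$. Different values of $\tau$ give disjoint sets of eigenvalues, since $\prod_j(t-j)\ne0$ for $t>2m$. On the other hand, for $1\le j\le m$, the matrix $E_\tau-jF_\tau$ has the eigenvalues $s_a(j)$ regardless of $\tau$.

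Write $F_\tau^{-1/2}E_\tau F_\tau^{-1/2}=Q\Lambda^{(\tau)}Q^T$ with $Q$ orthogonal and $\Lambda^{(\tau)}$ diagonal. For any finite number of distinct small $\tau$, append $\Lambda^{(\tau)}$ to $\Lambda$ and $Q^TF_\tau Q$ to $G$. By (4), at a stage $j\le m$ each such block contributes exactly $s_1(j),\dots,s_m(j)$ to $\Sigma_j$.

We now build the leading block of $G$ from its last row upward, so that it contributes $s_1(j),\dots,s_{m-j}(j)$ at stage $j$. At stage $m$ it contributes nothing. If $m\ge2$, set $G_{mm}=s_1(m-1)$, which settles stage $m-1$.

Suppose that stage $j+1$ is settled, and lower the shift from $j+1$ to $j$. By (4) and the minimax principle, the ordered eigenvalues of the leading part of $M_{j+1}$ are multiplied by factors in $[1+1/m,2]$. Call the resulting eigenvalues $\sigma_a$. The eigenvalues of $(E,F)$ exceed $2m$, so the same principle gives $1<s_a(j)/s_a(j+1)<1+1/m$. Hence
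$$s_a(j)<\sigma_a<2s_a(j)<s_{a+1}(j)\qquad(1\le a<m-j).$$

By the converse of Cauchy's interlacing theorem [9, Section 4.3], a real symmetric matrix can be bordered by one row and column to have any spectrum that its own eigenvalues interlace. We can therefore border the leading part of $M_{j+1}(j)$ to obtain the eigenvalues $s_1(j),\dots,s_{m-j}(j)$. This defines row and column $j+1$ of $G_j$ and keeps that matrix positive definite. Finally, take the first row and column of $G$ from the identity.

We obtain $\Sigma_j=\{s_1(j),\dots,s_m(j)\}$, and hence $\epsilon_{m,j}=0$, for $1\le j\le m$.

## 5. Concluding Remarks

We have quantified how far the preconditioning results of [11] extend to shared preconditioners. For simple eigenvalues, the attainable bounds on the condition numbers are determined exactly. For comparable gaps and fixed $m$, a preconditioner used on $q$ consecutive stages incurs a worst-case local slowdown of order $q$, up to logarithms, however it is chosen. For sufficiently large pencils, it can be ideal for at most $m$ of the wanted stages.

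These results concern worst-case local factors of the single-vector method. They do not describe a particular random start, and they do not cover block methods or methods that carry a search subspace from one stage to the next.

The dependence on growing $m$ remains open. For equally spaced eigenvalues and large $k$, the least $m$ for which one preconditioner gives $\epsilon_{m,j}\le1/2$ at all $k$ stages lies between $c\log k$ and $2\lceil k^{1/3}\rceil$. We have not determined its order.

## References

[1] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.*, **48** (1986), 499–523. (Source of the treatment of outliers in Example 2.)

[2] M. Baker and S. Pollock, Applying acceleration to Krylov subspace eigenvalue solvers, arXiv:2603.20590, 2026.

[3] M. Sh. Birman and D. R. Yafaev, The spectral shift function. The work of M. G. Krein and its further development, *St. Petersburg Math. J.*, **4** (1993), 833–870.

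[4] Y. Cai, Z. Bai, J. E. Pask and N. Sukumar, Convergence analysis of a locally accelerated preconditioned steepest descent method for Hermitian-definite generalized eigenvalue problems, arXiv:1605.09109, 2016.

[5] G. E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, *Numer. Math.*, **11** (1968), 57–76.

[6] G. H. Golub and Q. Ye, An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems, *SIAM J. Sci. Comput.*, **24** (2002), 312–334.

[7] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.*, **33** (1979), 181–193.

[8] J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.*, **60** (2007), 654–674.

[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd edition, Cambridge University Press, 2013.

[10] A. S. Lewis, P. A. Parrilo and M. V. Ramana, The Lax conjecture is true, *Proc. Amer. Math. Soc.*, **133** (2005), 2495–2499.

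[11] Q. Liang and Q. Ye, Deflation by restriction for the inverse-free preconditioned Krylov subspace method, *Numer. Algebra Control Optim.*, **6** (2016), 55–71.

[12] J. H. Money and Q. Ye, Algorithm 845: EIGIFP: A MATLAB program for solving large symmetric generalized eigenvalue problems, *ACM Trans. Math. Software*, **31** (2005), 270–279.

[13] T. S. Motzkin and O. Taussky, Pairs of matrices with property L. II, *Trans. Amer. Math. Soc.*, **80** (1955), 387–401.

[14] K. Neymeyr, A geometric convergence theory for the preconditioned steepest descent iteration, *SIAM J. Numer. Anal.*, **50** (2012), 3188–3207.

[15] U. G. Rothblum and H. Schneider, Characterizations of optimal scalings of matrices, *Math. Programming*, **19** (1980), 121–136.

[16] M. Zhou, Z. Bai, Y. Cai and K. Neymeyr, Convergence analysis of a block preconditioned steepest descent eigensolver with implicit deflation, *Numer. Linear Algebra Appl.*, **30** (2023), e2498.
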